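# On Bounding the Capacity of Residual Networks by Random Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the two Rademacher complexity bounds of Graf, Zeng, Rieck, Niethammer and Kwitt for residual networks whose layers are constrained in Lipschitz constant and in $(2,1)$ distance to a reference weight. We give a short, self-contained proof of both bounds, under the same hypotheses and with smaller constants. Each layer is *rounded* at random into a fixed finite set, independently of the data and of the other layers, and is then *shrunk* by a scalar. The shrinkage yields a mean-square inequality that can be carried through the network in one forward pass. This replaces the usual induction over data-dependent covers. For networks without skip connections, the same argument turns the $2/3$-power sum over layers into a plain sum.

## 1 Introduction

Norm-based bounds relate the capacity of a deep network to the size of its weights. For convolutional residual networks, Graf et al. [5, Theorem 3.5] prove two such bounds on the empirical Rademacher complexity. One is driven by weight norms, the other mainly by the number of parameters.

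Their proof extends the covering argument of Bartlett et al. [1], and two features account for much of its length. First, a layer is covered only relative to the batch of activations it receives, so each approximation of the preceding layers calls for a new cover. Second, the cover elements must themselves obey the Lipschitz constraints, to keep the norm of that batch under control.

It is therefore natural to ask (**Q1**) whether the layers can be discretized separately, without looking at the data, and (**Q2**) whether the discretized layers may violate the Lipschitz constraints. Both answers are yes, provided the discretization is random and its error is measured in mean square.

We make two **contributions**:

1. We prove a rounding inequality for a single layer (Section 3.2), pass it through a residual network (Section 3.3), and obtain both bounds of [5] from one finite family per scale (Section 3.4).
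2. We observe that errors along a chain of layers add in squares. For networks without skip connections, this saves up to a factor of the square root of the depth (Corollary 3.5).

The complete proof is in Appendix A and relies on no cited result.

## 2 Related Work

Bounds obtained by *layer-peeling*, such as [4], involve products of Frobenius or group norms. Bounds with a product of Lipschitz constants are usually obtained from *covering numbers*. Bartlett et al. [1] cover each layer by Maurey's sampling argument [10], combine the covers inductively, and apply Dudley's entropy integral. Graf et al. [5] adapt this scheme to convolutions and skip connections.

The most streamlined version of the scheme that we know is due to Hsu et al. [6]. It omits reference weights and builds projections of the activations into the architecture, so it does not give the theorem considered here. The PAC-Bayesian proof of Neyshabur et al. [9] is also short, but its bound is weaker, as explained in [1].

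Closest to our method is work on *randomized compression*. Daniely and Granot [3] use unbiased, data-independent sketches of weight matrices. They maintain unbiasedness throughout the network, which requires smooth activations. Shamir [11] allows bias and tracks a mean-square error through the layers, as we do. His result concerns Frobenius and operator norm constraints, with coordinate-wise activations and no reference weights. It is independent of the width, at the price of a sample complexity of order $\epsilon^{-4}$.

## 3 Rademacher Complexity Analysis

We fix the setting of [5] and then proceed from one layer to the whole network.

### 3.1 Preliminaries

Unmarked norms and all Lipschitz constants are Euclidean, and $\log$ is the natural logarithm. Let $S=((x_1,y_1),\dots,(x_n,y_n))$ be a labeled sample and put $\|X\|^2=\sum_\nu\|x_\nu\|^2$. The margin and, for $\gamma>0$, the ramp loss are

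$$\mathcal M(v,y)=v_y-\max_{y'\ne y}v_{y'},\qquad \ell_\gamma(t)=\min\{1,\max\{0,1+t/\gamma\}\}.$$

A network $f$ has the loss vector $\ell(f)=\big(\ell_\gamma(-\mathcal M(f(x_\nu),y_\nu))\big)_{\nu\le n}\in[0,1]^n$. For a nonempty class $\mathcal F$ of networks, the quantity to be bounded is

$$\hat{\mathfrak R}_S(\mathcal F_\gamma)=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\langle\xi,\ell(f)\rangle,\qquad \xi\text{ uniform on }\{\pm1\}^n.$$

**Layers.** We index a weight as $K=(K_{pr})$. Here $r\in\{1,\dots,d\}$ is the input channel, and $p$ collects the output channel and the position in the kernel. For a fully-connected layer, $p$ is the row, $r$ is the column, and each input coordinate is a channel. The group norm of [5] is

$$\|K\|_{2,1}=\sum_p\Big(\sum_rK_{pr}^2\Big)^{1/2}.$$

We write $Kz$ for the output of the layer on an input $z$ with channels $z_1,\dots,z_d$. It is bilinear in $(K,z)$. Let $e_{pr}$ be the weight with a one at position $(p,r)$ and zeros elsewhere. It copies a shifted, possibly subsampled, version of $z_r$ into one output channel, using no pixel twice. Hence

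$$\|e_{pr}z\|\le\|z_r\|.\tag{1}$$

This observation, also used in [5], holds for any stride, with zero padding or size-preserving circular padding. We need nothing else about convolutions.

Given $s,b>0$ and an arbitrary reference weight $M$, call $K$ *admissible* if $z\mapsto Kz$ is $s$-Lipschitz and $\|K-M\|_{2,1}\le b$.

**Networks.** The class $\mathcal F$ consists of all maps

$$f=\sigma_L\circ f_L\circ\dots\circ\sigma_1\circ f_1,\qquad f_i=g_i+\sigma_{iL_i}\circ K_{iL_i}\circ\dots\circ\sigma_{i1}\circ K_{i1},$$

where $K_{ij}$ has $W_{ij}$ parameters and is admissible for $(s_{ij},b_{ij},M_{ij})$. The maps $g_i,\sigma_i,\sigma_{ij}$ are fixed, Lipschitz, and vanish at zero. The last two have Lipschitz bounds $\rho_i$ and $\rho_{ij}$. Put $\bar L=\sum_iL_i$, $W=\max_{ij}W_{ij}$, and

$$t_i=\prod_{j}\rho_{ij}s_{ij},\qquad s_i=\operatorname{Lip}(g_i)+t_i,\qquad \Lambda=\prod_i\rho_is_i.$$

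The capacity terms of [5], defined when all $s_i>0$, are

$$\tilde C_{ij}=\frac{4\|X\|}{\gamma\sqrt n}\,a_{ij},\qquad\text{where}\quad a_{ij}=\Lambda\,\frac{t_i}{s_i}\,\frac{b_{ij}}{s_{ij}}.$$

### 3.2 Rounding bounds for convolutions

The following lemma compares a layer on its true input $z$ with the rounded layer on a perturbed input $z'$.

**Lemma 3.1.** *Fix a layer with $w$ parameters and constraints $(s,b,M)$, and an integer $m\ge1$. There is a set $\mathcal Q$ of weights with*

$$|\mathcal Q|\le\min\{(2w)^{2m},\ (8m+4)^w\}\tag{2}$$

*such that, for every admissible $K$, some random $\hat K\in\mathcal Q$ satisfies*

$$\mathbb E\|\hat Kz'-Kz\|^2\le s^2\|z'-z\|^2+\frac{2b^2}{m}\|z\|^2\qquad\text{for all }z,z'.\tag{3}$$

Neither $\mathcal Q$ nor the law of $\hat K$ depends on an input, which answers (**Q1**). The last term in (3) contains the norm of the *true* input. We therefore never have to bound the activations of the rounded network, and $\hat K$ need not be admissible. This answers (**Q2**).

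**Proof sketch.** We estimate $K-M$ without bias by averaging $m$ random weights, each with at most one nonzero entry. This gives (3) with $\|z'\|$ in place of $\|z\|$. Multiplying the estimate of $K$ by $s^2/(s^2+2b^2/m)$ exchanges the two norms at no cost.

**Relation to prior work.** Averaging random atoms is Maurey's method [10]. In [1, 5], the atoms are scaled by the channel norms of the incoming batch. We scale them by quantized channel norms of the weight, which is a $(2,1)$ variant of the sketch in [3]. Shrinking an unbiased compressor to make it contractive is a standard device in distributed optimization; see [2, Theorem 3]. Here it serves to produce the two-input inequality (3).

### 3.3 Rounding bounds for residual networks

Fix positive integers $m_{ij}$. Given $f\in\mathcal F$, let $\hat f$ be the random network obtained by applying Lemma 3.1 to all layers independently, with $m=m_{ij}$ in layer $ij$.

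**Lemma 3.2.** *For every $f\in\mathcal F$ and every input $x$,*

$$\big(\mathbb E\|\hat f(x)-f(x)\|^2\big)^{1/2}\le\|x\|\sum_i\Big(\sum_j\frac{2a_{ij}^2}{m_{ij}}\Big)^{1/2}.$$

The weights of $\hat f$ lie in the Cartesian product $\prod_{ij}\mathcal Q_{ij}$. Since some realization is at least as good as the average, this one finite family covers $\mathcal F$ on every sample, with a radius proportional to $\|X\|$.

**Relation to prior work.** Lemma 3.2 takes the place of [5, Appendices C.3 and C.4]. Those sections develop covering inequalities for compositions and sums, take suprema over the preceding layers, and pass between internal and external covers. Here it is enough to follow a single input through the network.

### 3.4 Rademacher complexity bounds

Quadrupling all $m_{ij}$ halves the error bound. Standard dyadic chaining, applied with each of the two counts in (2), then gives the following.

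**Proposition 3.3.** *If positive integers $m_{ij}$ satisfy*

$$\sum_i\Big(\sum_j\tilde C_{ij}^2/m_{ij}\Big)^{1/2}\le1,\tag{4}$$

*then*

$$\hat{\mathfrak R}_S(\mathcal F_\gamma)\le\min\left\{\frac1n+\frac{7\log n}{\sqrt n}\sqrt{\log(2W)\sum_{ij}m_{ij}},\ \ \frac6{\sqrt n}\sqrt{\sum_{ij}2W_{ij}\log(1+m_{ij})}\right\}.$$

The main theorem follows from two choices of $m_{ij}$, modeled on the allocations of covering radii in [1, 5].

**Theorem 3.4.** *For every sample $S$ and every $\gamma>0$,*

$$\hat{\mathfrak R}_S(\mathcal F_\gamma)\le\frac1n+\frac{7\log n}{\sqrt n}\sqrt{\log(2W)}\,\Big(\sum_{ij}\big\lceil\tilde C_{ij}^{2/3}\big\rceil\Big)^{3/2}\tag{♣}$$

*and*

$$\hat{\mathfrak R}_S(\mathcal F_\gamma)\le\frac6{\sqrt n}\sqrt{\sum_{ij}2W_{ij}\log\big(1+\lceil\bar L^2\tilde C_{ij}^2\rceil\big)}.\tag{♠}$$

A third choice exploits the inner sum of squares in (4). It applies to networks without skip connections, which are the case $L=1$, $g_1=0$.

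**Corollary 3.5.** *If $L=1$, then*

$$\hat{\mathfrak R}_S(\mathcal F_\gamma)\le\frac1n+\frac{7\log n}{\sqrt n}\sqrt{\log(2W)}\,\sum_j\lceil\tilde C_{1j}\rceil.$$

**Interpretation.** The two bounds correspond to two ways of recording a rounded layer. Listing the sampled atoms gives (♣), and listing all entries gives (♠). If $L=1$ and all capacity terms equal $\tilde C\ge1$, the last factor in (♣) has order $\bar L^{3/2}\tilde C$. Corollary 3.5 lowers it to $\bar L\tilde C$.

**Relation to prior work.** Theorem 3.4 implies [5, Theorem 3.5] term by term. The first bound there has $4/n$ and $12H_{n-1}$ in place of $1/n$ and $7\log n$, and $H_{n-1}=\sum_{k=1}^{n-1}1/k\ge\log n$. The second has $12$ in place of $6$ and adds a nonnegative term $\psi(\lceil\bar L^2\tilde C_{ij}^2\rceil)$ to each logarithm.

The smaller constants come from the chaining step and from the Lipschitz constant $\sqrt2$ of the margin, rather than from the rounding. Since we use only the integer sample counts $4^km_{ij}$, the integrals of ceiling functions and the zeta function estimates of [5, Appendices C.5 and C.6] do not arise.

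## 4 Discussion

The proof keeps two classical ingredients, Maurey's averaging and chaining. The inductive construction of covers that used to connect them is replaced by inequality (3) and a forward pass. The resulting covers are plain products, chosen before the sample is seen.

Across residual blocks we still add errors linearly, because the errors of a branch and of its shortcut may be correlated. We do not know whether Corollary 3.5 extends to several blocks with the sum $\sum_{ij}\lceil\tilde C_{ij}\rceil$.

## Appendix A: Proofs

### A.1 Single-layer rounding

*Proof of Lemma 3.1.*

**Sampling.** Put $\Delta=(K-M)/b$ and $u_r=\sum_p|\Delta_{pr}|$. The triangle inequality in $\mathbb R^d$ gives $\|u\|\le\|\Delta\|_{2,1}\le1$. Let $q_r$ be the least positive integer with $q_r\ge\sqrt d\,u_r$. Then $q_r\le d$, and $q_r\le\sqrt d\,u_r+1$ gives $\|q\|\le2\sqrt d$.

Set $\tau_r=2\sqrt d/q_r$ and define a random weight by

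$$V=\operatorname{sign}(\Delta_{pr})\,\tau_r\,e_{pr}\quad\text{with probability }|\Delta_{pr}|/\tau_r.$$

These probabilities sum to $\langle u,q\rangle/(2\sqrt d)\le1$. With the remaining probability, let $V=0$. Then $\mathbb EV=\Delta$ and, by (1),

$$\mathbb E\|Vz\|^2\le\sum_ru_r\tau_r\|z_r\|^2\le2\|z\|^2.$$

Take independent copies $V_1,\dots,V_m$ and put $\bar K=M+\frac bm\sum_lV_l$. Then $\mathbb E\bar K=K$, and since variances add,

$$\mathbb E\|(\bar K-K)z\|^2\le\delta\|z\|^2\quad\text{for all }z,\qquad\text{where }\delta=2b^2/m.$$

**Shrinking.** Let $c=s^2/(s^2+\delta)$, so that $c\delta=(1-c)s^2$, and put $\hat K=c\bar K$. Splitting the error into bias and variance gives

$$\begin{aligned}
\mathbb E\|\hat Kz'-Kz\|^2&=\|K(cz'-z)\|^2+c^2\,\mathbb E\|(\bar K-K)z'\|^2\\
&\le s^2\big(\|cz'-z\|^2+c(1-c)\|z'\|^2\big)\\
&=s^2\big(c\|z'-z\|^2+(1-c)\|z\|^2\big)\\
&=c\,\big(s^2\|z'-z\|^2+\delta\|z\|^2\big).
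\end{aligned}$$

As $c\le1$, this proves (3).

**Counting.** Let $\mathcal Q$ be the set of all possible values of $\hat K$, over all admissible $K$. Since $c$, $b$ and $M$ do not depend on $K$, it suffices to count the sums $\sum_lV_l$.

Each $V_l$ is zero or is determined by a sign, a position and an integer $q_r\le d\le w$. It thus has at most $2w^2+1\le(2w)^2$ possible values, so $|\mathcal Q|\le(2w)^{2m}$.

Alternatively, entry $(p,r)$ of the sum is $\tau_r$ times an integer in $[-m,m]$. The vector $q$ is determined by its set of partial sums. This set lies in $\{1,\dots,2d\}$, because $\sum_rq_r\le\sqrt d\,\|q\|\le2d$. Hence $|\mathcal Q|\le4^d(2m+1)^w\le(8m+4)^w$. ∎

### A.2 Whole-network rounding

*Proof of Lemma 3.2.* Run $f$ and $\hat f$ side by side on $x$. At any point of the network, let $z$ and $\hat z$ be their activations; only $\hat z$ is random. Say that the point has *type* $(R,\eta)$ if

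$$\|z\|\le R\qquad\text{and}\qquad\big(\mathbb E\|\hat z-z\|^2\big)^{1/2}\le R\eta.$$

Put $\epsilon_{ij}^2=2b_{ij}^2/(m_{ij}s_{ij}^2)$ and $\epsilon_i=(\sum_j\epsilon_{ij}^2)^{1/2}$.

A fixed $\rho$-Lipschitz map that vanishes at zero turns type $(R,\eta)$ into $(\rho R,\eta)$. The weight $\hat K_{ij}$ is independent of its input $\hat z$, so we may apply (3) conditionally on $\hat z$. Thus layer $ij$ turns type $(R,\eta)$ into $\big(s_{ij}R,(\eta^2+\epsilon_{ij}^2)^{1/2}\big)$.

Suppose block $i$ is entered with type $(R,\eta)$. Its shortcut ends with type $(\operatorname{Lip}(g_i)R,\eta)$. Its branch ends with type $(t_iR,\eta+\epsilon_i)$, since $(\eta^2+\epsilon_i^2)^{1/2}\le\eta+\epsilon_i$. By the triangle inequality in $L^2$, their sum has type

$$\big(s_iR,\ \eta+t_i\epsilon_i/s_i\big).$$

The input has type $(\|x\|,0)$, so the output has type $\big(\Lambda\|x\|,\sum_it_i\epsilon_i/s_i\big)$. This is the claim, because $\Lambda t_i\epsilon_i/s_i=(\sum_j2a_{ij}^2/m_{ij})^{1/2}$. ∎

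### A.3 Rademacher complexity

We use Dudley's chaining [7] with Massart's finite class bound [8]: if $A\subset\mathbb R^n$ is a finite set of vectors of norm at most $R$, then

$$\mathbb E\max_{v\in A}\langle\xi,v\rangle\le R\sqrt{2\log|A|}.\tag{5}$$

Indeed, for $\lambda>0$, Jensen's inequality and $\cosh t\le e^{t^2/2}$ give $\exp(\lambda\,\mathbb E\max_v\langle\xi,v\rangle)\le|A|e^{\lambda^2R^2/2}$. Taking logarithms and optimizing over $\lambda$ yields (5).

*Proof of Proposition 3.3.* The margin $\mathcal M(\cdot,y)$ is a minimum of the linear forms $v\mapsto v_y-v_{y'}$, each of norm $\sqrt2$. So the loss is $(\sqrt2/\gamma)$-Lipschitz in the network output.

For $k\ge1$, round with the counts $4^km_{ij}$, and let $T_k$ be the set of loss vectors of all networks with weights in the corresponding product $\prod_{ij}\mathcal Q_{ij}$. Squaring Lemma 3.2, summing over the sample and using (4), we get

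$$\big(\mathbb E\|\ell(\hat f)-\ell(f)\|^2\big)^{1/2}\le\frac{\sqrt2\,\|X\|}{\gamma}\sum_i\Big(\sum_j\frac{2a_{ij}^2}{4^km_{ij}}\Big)^{1/2}\le2^{-k-1}\sqrt n.$$

Hence each $v=\ell(f)$, $f\in\mathcal F$, lies within $2^{-k-1}\sqrt n$ of some $v_k\in T_k$. The same holds for $k=0$ with $T_0=\{(\frac12,\dots,\frac12)\}$.

Let $(h_k)$ be any nondecreasing sequence with $h_k\ge\log|T_k|$. For an integer $J\ge0$, write

$$v=v_0+\sum_{k=1}^J(v_k-v_{k-1})+(v-v_J).$$

The fixed vector $v_0$ contributes nothing to $\hat{\mathfrak R}_S(\mathcal F_\gamma)$. The last term contributes at most $2^{-J-1}$, by Cauchy–Schwarz. The $k$-th increment ranges over at most $e^{2h_k}$ vectors, each of norm at most $3\cdot2^{-k-1}\sqrt n$. By (5),

$$\hat{\mathfrak R}_S(\mathcal F_\gamma)\le2^{-J-1}+\frac3{\sqrt n}\sum_{k=1}^J2^{-k}\sqrt{h_k}.\tag{6}$$

The first count in (2) allows $h_k=2\cdot4^k\log(2W)\sum_{ij}m_{ij}$, which makes all terms of the sum in (6) equal. Take $J=\lfloor\log_2n\rfloor$. Then $2^{-J-1}\le1/n$ and $3\sqrt2\,J\le7\log n$, and the first bound follows.

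For $m\ge1$ we have $8\cdot4^km+4\le2^{2k+3}(1+m)\le(1+m)^{2k+4}$. The second count in (2) therefore allows $h_k=(k+2)\sum_{ij}2W_{ij}\log(1+m_{ij})$. By concavity,

$$\sum_{k\ge1}2^{-k}\sqrt{k+2}\le\Big(\sum_{k\ge1}2^{-k}(k+2)\Big)^{1/2}=2.$$

Letting $J\to\infty$ in (6) gives the second bound. ∎

*Proof of Theorem 3.4 and Corollary 3.5.* If $\tilde C_{ij}=0$, then the network or its $i$-th branch vanishes on the sample, whatever the weights. We then freeze $K_{ij}$ at any admissible value. It acts as a fixed $s_{ij}$-Lipschitz map in A.2 and drops out of all sums. For the remaining layers, the integers chosen below are positive.

Condition (4) holds whenever $\sum_{ij}\tilde C_{ij}/\sqrt{m_{ij}}\le1$.

For (♣), put $D_{ij}=\lceil\tilde C_{ij}^{2/3}\rceil$, $D=\sum_{ij}D_{ij}$ and $m_{ij}=D^2D_{ij}$. Then $\tilde C_{ij}/\sqrt{m_{ij}}\le D_{ij}/D$ and $\sum_{ij}m_{ij}=D^3$. Apply the first bound of Proposition 3.3.

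For (♠), put $m_{ij}=\lceil\bar L^2\tilde C_{ij}^2\rceil$. Then $\tilde C_{ij}/\sqrt{m_{ij}}\le1/\bar L$. Apply the second bound.

For the corollary, put $B=\sum_j\lceil\tilde C_{1j}\rceil$ and $m_{1j}=B\lceil\tilde C_{1j}\rceil$. Then $\sum_j\tilde C_{1j}^2/m_{1j}\le1$, which is (4) for $L=1$, and $\sum_jm_{1j}=B^2$. Apply the first bound. ∎
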